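\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tsw}{\mathsf{T}_{\mathrm{sw}}}
\newcommand{\Tc}{\mathsf{T}_{\mathrm{const}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\begin{center}
{\bf\Large Quadratic Acceleration of Kinetic Langevin Dynamics\\[3pt] by Regime-Switching Friction}

\bigskip
Claude. Autonomous unpublished manuscript
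\end{center}

\begin{abstract}
Frictional-regime-switching kinetic Langevin dynamics (FRS-KLD), introduced by Wang, Wang and Zhu, lets the friction coefficient follow a finite-state Markov chain. We ask how much faster it can be than the best constant friction for the same target. For log-concave targets, known bounds limit the gain in $L^2$ relaxation time to a constant factor. We show that for general targets with bounded Hessian the largest possible gain is quadratic, up to logarithms. We construct potentials with $\|\nabla^2f\|\le2$ for which two regimes give relaxation time $\mathcal O(L)$, while every constant friction needs time $L^2/(\log L)^C$. Switching thus attains the full square-root speed-up over overdamped Langevin dynamics on a target where no constant friction gains more than a polylogarithmic factor. The same potentials separate randomized Hamiltonian Monte Carlo quadratically from kinetic Langevin dynamics. Their dimension is very large, but already in dimension two we obtain $\mathcal O(L)$ against $L^{3/2}/\sqrt{\log L}$, which is nearly optimal for the friction values used.
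\end{abstract}

\section{Introduction}

Many tasks in Bayesian learning and statistical physics require samples from a distribution
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad x\in\R^d.
\end{equation}
The \emph{overdamped Langevin} diffusion $dX(t)=-\nabla f(X(t))dt+\sqrt2\,dB_t$ relaxes to $\pi$ in time of order $1/m$, where $m$ is the Poincar\'e constant (spectral gap) of $\pi$. The \emph{kinetic Langevin} diffusion adds a velocity in the hope of doing better:
\begin{align}
&dV(t)=-\gamma V(t)dt-\nabla f(X(t))dt+\sqrt{2\gamma}\,dB_t,\nonumber\\
&dX(t)=V(t)dt.\label{eq:kld}
\end{align}
Its speed depends strongly on the friction coefficient $\gamma>0$.

Wang, Wang and Zhu \cite{WWZ} replace $\gamma$ by a finite-state continuous-time Markov chain (CTMC). They call the result \emph{frictional-regime-switching kinetic Langevin dynamics} (FRS-KLD), prove that it converges for strongly convex $f$, and report experiments in which switching outperforms a fixed friction. Their continuous-time bound, however, is never better than the same bound with the smallest regime held fixed. This raises the question studied here:
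\begin{center}
\emph{How much can switching gain over the constant friction that is best for the given target?}
\end{center}

The existing theory gives upper limits. Eberle and L\"orler \cite{EL24}, extending work on lifted Markov chains \cite{CLP}, show that no lift of the overdamped diffusion relaxes in time less than order $1/\sqrt m$. Cao, Lu and Wang \cite{CLW} show, under mild growth conditions, that if $\nabla^2f\succeq-KI_d$ then a tuned constant friction relaxes in time $\mathcal O(\sqrt{m+K}/m)$; see also \cite{FLL}. For convex $f$, switching therefore gains at most a constant factor. For non-convex $f$ with bounded Hessian, these bounds leave room for anything between no gain and a quadratic one.

Other ways of varying the friction have also been studied, including matrix-valued friction \cite{CKLP}, position-dependent friction \cite{LT}, the schedule $3/t$ for convex potentials \cite{BN}, and pulsating damping for linear equations \cite{GGH}. Lower bounds for \eqref{eq:kld} at small and at large friction are given in \cite{EL26}. We know of no earlier family of targets on which switching friction beats \emph{every} constant friction by an unbounded factor in relaxation time. We also know of no such family for randomized Hamiltonian Monte Carlo (RHMC) \cite{BRSS}, whose general $L^2$ bounds \cite{LW} have the same order as those for \eqref{eq:kld}.

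We obtain three results.
\begin{itemize}
\item The largest gain is quadratic. We construct targets with $\|\nabla^2f\|\le2$ on which FRS-KLD with two regimes relaxes in time of order $L$, and every constant friction needs time $L^2/(\log L)^C$ (Theorem~\ref{thm:main}). This matches the general upper limit up to logarithms (Corollary~\ref{cor:exponent}).
\item On the same targets, RHMC with trajectories of mean duration $L$ has a spectral gap bounded below by a universal constant (Theorem~\ref{thm:rhmc}). Thus RHMC can be almost quadratically faster than optimally tuned kinetic Langevin dynamics.
\item The gain is at most a constant times the square root of the ratio between the arithmetic and harmonic means of the friction (Proposition~\ref{prop:compare}). A two-dimensional target attains this bound up to a logarithmic factor (Theorem~\ref{thm:plane}).
\end{itemize}

Section~\ref{sec:setup} sets up the problem and gives the upper limits. Section~\ref{sec:examples} presents the two constructions, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in Appendix~\ref{sec:proofs}.

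\paragraph{Notations.}
\begin{itemize}
\item We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix, and the $L^2$ norm of a function or random variable under the stationary law. The standard Gaussian measure on $\R$ is $\mathcal N$.
\item The letters $c,C$ denote positive universal constants that may change from line to line. The parameter $L$ exceeds a large universal constant, and $\ell:=\log L$.
\end{itemize}

\section{Frictional-Regime-Switching Kinetic Langevin Dynamics}\label{sec:setup}

The FRS-KLD of \cite{WWZ} is
\begin{align}
&dV(t)=-\gamma(t)V(t)dt-\nabla f(X(t))dt+\sqrt{2\gamma(t)}\,dB_t,\nonumber\\
&dX(t)=V(t)dt,\label{eq:frs}
\end{align}
where $(\gamma(t))_{t\ge0}$ is a CTMC independent of the Brownian motion.

\subsection{Assumptions}

\begin{assumption}[Potential]\label{as:f}
The function $f$ is $C^\infty$, $e^{-f}$ is integrable, and $\|\nabla^2f\|\le M$. The largest constant $m$ such that $m\Var_\pi(g)\le\|\nabla g\|^2$ for all $g\in C_c^\infty(\R^d)$ is positive.
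\end{assumption}

\begin{assumption}[Regimes]\label{as:ctmc}
The CTMC is irreducible on a set $\{\bar\gamma_1,\ldots,\bar\gamma_N\}\subset(0,\infty)$. Its generator matrix is $\mathbf Q$ and its stationary distribution is $\psi$.
\end{assumption}

\subsection{Invariant Distribution and Relaxation Times}

Let $\mu:=\mathcal N^{\otimes d}\otimes\pi$. The process $(\gamma(t),V(t),X(t))$ preserves $\psi\otimes\mu$ \cite{WWZ}. Let $\mathcal P_t$ be its semigroup. As in \cite{EL24}, its \emph{relaxation time} is
\begin{equation}
\Tsw:=\inf\left\{t\ge0:\ \|\mathcal P_tu\|\le\tfrac12\|u\|\ \text{ for all }u\in L^2(\psi\otimes\mu)\text{ with mean zero}\right\}.
\end{equation}
After time $k\Tsw$, the $\chi^2$-divergence from equilibrium has dropped by a factor of at least $4^k$. For a constant friction $\gamma$, we write $P_t^\gamma$ for the semigroup of \eqref{eq:kld} and $\T(\gamma)$ for its relaxation time. Our benchmark is
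\[
\Tc:=\inf_{\gamma>0}\T(\gamma).
\]

\subsection{Convergence Analysis}

The first proposition collects bounds of a known type \cite{CLW,EL24,EL26}. We include short proofs under Assumption~\ref{as:f}.

\begin{proposition}[General Bounds]\label{prop:general}
Under Assumptions~\ref{as:f} and \ref{as:ctmc}, for every $\gamma>0$,
\begin{equation}\label{eq:general}
\Tsw\ge\frac1{2\sqrt m},\qquad
\T(\gamma)\ge\max\left\{\frac1{4\gamma},\frac{\gamma}{2m}\right\},\qquad
\T(\sqrt M)\le\frac{C\sqrt M}{m}.
\end{equation}
In particular, $\Tc\le C\sqrt M\,\Tsw^2$.
\end{proposition}

The next one shows that a large gain requires widely separated regimes, whatever the switching rates.

\begin{proposition}[Comparison with a Constant Friction]\label{prop:compare}
Under Assumptions~\ref{as:f} and \ref{as:ctmc}, for every $\gamma>0$,
\begin{equation}\label{eq:compare}
\T(\gamma)\le7\sum_{i=1}^N\psi_i\left(\frac{\bar\gamma_i}{\gamma}+\frac{\gamma}{\bar\gamma_i}\right)\Tsw .
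\end{equation}
In particular, $\Tc\le14\rho\,\Tsw$, where $\rho:=\left(\sum_i\psi_i\bar\gamma_i\right)^{1/2}\left(\sum_i\psi_i/\bar\gamma_i\right)^{1/2}$.
\end{proposition}

\section{Acceleration by Regime Switching}\label{sec:examples}

Both constructions use two regimes and the generator matrix
\begin{equation}\label{eq:Q}
\mathbf Q=\frac1L\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.
\end{equation}

\subsection{A Two-Dimensional Target}

A wide Gaussian relaxes fastest at low friction. Escape from a deep well is slow at low friction, as Kramers observed \cite{Kramers}. We place the two side by side.

Fix a smooth even function $\Phi_0$ with $|\Phi_0''|\le1$, and with $\Phi_0''=1$ outside a compact set. We require that its only critical points are a nondegenerate local maximum $\Phi_0(0)=1$ and two nondegenerate minima of value $0$.

\begin{theorem}[Acceleration in Dimension Two]\label{thm:plane}
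Let $f(x,y)=x^2/(2L^2)+\ell\,\Phi_0(y/\sqrt\ell)$, so that $\|\nabla^2f\|\le1$. With the regimes $\{1,1/L\}$ and the generator \eqref{eq:Q},
\[
\Tsw\le CL,\qquad \Tc\ge\frac{cL^{3/2}}{\sqrt{\log L}}.
\]
\end{theorem}

Here $\rho\le\sqrt L$, so Proposition~\ref{prop:compare} is sharp up to a factor of order $\sqrt{\log L}$. That proposition also shows that frictions in $[1/L,1]$ cannot gain more than $C\sqrt L$. To gain a factor close to $L$, we will use an almost frictionless regime and a target whose ballistic motion is destroyed by friction as small as $L^{-2}$.

\subsection{A High-Dimensional Target}

\subsubsection{The Potential Function}

The position consists of a \emph{tracer} $x\in\R$ and $n$ \emph{particles} $y_1,\ldots,y_n\in\R$, so $d=n+1$. Set
\[
b:=L^5,\qquad R:=\ell^2,\qquad q:=\ell^{-5}.
\]
The tracer moves in a flat box $U(x):=U_0(|x|-L)$. Here $U_0$ is a fixed smooth function that vanishes on $(-\infty,0]$, with $0\le U_0''\le1$ everywhere and $U_0''=1$ on $[1,\infty)$.

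Each particle moves in a smooth potential $\Phi$ with $\Phi(0)=0$, $|\Phi''|\le1$, and
\begin{equation}\label{eq:Phi}
\Phi'(y)=\sqrt{1+y^2}\ \ (y\ge-b),\qquad
\Phi'(y)\in[b,2b]\ \ (-2b\le y\le-b),\qquad
\Phi'(y)=y+3b\ \ (y\le-2b).
\end{equation}
Such a $\Phi'$ is obtained by rounding the corner of $\min\{\sqrt{1+y^2},\,y+3b\}$. Thus $\Phi$ is a single well with bottom at $-3b$. It has a shoulder at $0$, at a height of order $b^2$ above the bottom. We take
\[
\Xi:=\int_\R e^{-\Phi(y)}dy,\qquad n:=\lfloor q\,\Xi\rfloor .
\]

Fix a smooth $h:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given phases $\varphi_1,\ldots,\varphi_n$ and a sufficiently small universal constant $\varepsilon>0$, define
\begin{equation}\label{eq:f}
f(x,y):=U(x)+\sum_{i=1}^n\Phi(y_i)+W(x,y),\qquad
W(x,y):=\varepsilon\,\frac{\sum_ih(y_i)\cos(x/R+\varphi_i)}{1+\sum_ih(y_i)}.
\end{equation}
Particle $i$ interacts with the rest of the system only while $y_i>0$.

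\begin{lemma}\label{lem:f}
For all phases, the potential \eqref{eq:f} satisfies Assumption~\ref{as:f} with $M=2$ and $cL^{-2}\le m\le CL^{-2}$.
\end{lemma}

The idea behind \eqref{eq:f} is the following. At equilibrium, particles reach the shoulder at a total mean rate of order $q$, whatever the friction. Without friction, this mean comes entirely from the rare event that some particle has enough energy, and that particle returns again and again. Typically no particle arrives at all, and the tracer crosses the box in time of order $L$.

A particle that reaches the shoulder passes through the well at speed of order $b$. At that speed, even friction $L^{-2}$ changes its energy by much more than one in a single passage. With such friction, each arrival is made by a new particle. The tracer receives a steady stream of independent kicks, and it diffuses.

\subsubsection{Convergence Analysis}

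The next two propositions make the two halves of this picture precise.

\begin{proposition}[Every Constant Friction Is Slow]\label{prop:slow}
The phases can be chosen so that $\T(\gamma)\ge L^2/\ell^{C}$ for all $\gamma>0$.
\end{proposition}

\begin{proposition}[Long Flights]\label{prop:flight}
There is $\gamma_*=\gamma_*(L)\in(0,1)$ such that the following holds for all phases. Let $Z=(V,X)$ be the stationary solution of \eqref{eq:kld} with friction $\gamma_0\in[0,\gamma_*]$. For $t\in[L,2L]$ and $F_1,F_2\in H^1(\mu)$,
\begin{equation}\label{eq:flight}
\Var_\mu(F_1)\le C\left(\|\nabla F_1\|^2+\|\nabla F_2\|^2+\E\left[(F_1(Z(t))-F_2(Z(0)))^2\right]\right).
\end{equation}
\end{proposition}

A unit of time at friction $1$ controls the gradient terms in \eqref{eq:flight}. This leads to our main result.

\begin{theorem}[Quadratic Acceleration]\label{thm:main}
Let $f$ be the potential \eqref{eq:f} with the phases of Proposition~\ref{prop:slow}. With the regimes $\{1,\gamma_0\}$, where $0<\gamma_0\le\gamma_*$, and the generator \eqref{eq:Q},
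\[
cL\le\Tsw\le CL,\qquad \frac{L^2}{(\log L)^{C}}\le\Tc\le CL^2 .
\]
\end{theorem}

Together with Proposition~\ref{prop:general}, this answers the question of the introduction.

\begin{corollary}[Optimal Exponent]\label{cor:exponent}
The inequality $\sqrt M\,\Tc\le C(\sqrt M\,\Tsw)^p$ holds with $p=2$ for all potentials and CTMCs satisfying Assumptions~\ref{as:f} and \ref{as:ctmc}. For every $p<2$, it fails whatever the constant.
\end{corollary}

We comment on the parameters in Theorem~\ref{thm:main}.
\begin{enumerate}
\item \textbf{Dependence on $f$.} The potential is non-convex, as it must be. The time $\Tsw$ has order $m^{-1/2}$, which is optimal among all lifts. Up to logarithms, $\Tc$ has the overdamped order $m^{-1}$.
\item \textbf{Dependence on the CTMC.} A symmetric two-state chain suffices. A very small regime is unavoidable: by Proposition~\ref{prop:compare}, any chain with frictions at most $1$ that relaxes in time $\mathcal O(L)$ on this target has a regime below $\ell^CL^{-2}$.
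\item \textbf{Dependence on dimension $d$.} Here $\log d$ has order $L^{10}$, an exponent we have not optimized. The theorem determines the optimal dimension-free comparison. In fixed dimension, the best separation we prove is Theorem~\ref{thm:plane}.
\end{enumerate}

\subsubsection{Randomized Hamiltonian Monte Carlo}

One step of RHMC \cite{BRSS} draws a fresh Gaussian velocity and follows the exact Hamiltonian flow for an independent exponential time. Let $\mathcal K$ be the resulting transition operator on $L^2(\pi)$.

\begin{theorem}[Separation of RHMC from Kinetic Langevin Dynamics]\label{thm:rhmc}
For the potential of Theorem~\ref{thm:main} and mean integration time $L$, we have $\|\mathcal Kg\|\le(1-c)\|g\|$ for all $g\in L^2(\pi)$ with mean zero.
\end{theorem}

RHMC therefore relaxes after a total expected integration time $\mathcal O(L)$, whereas \eqref{eq:kld} needs time $L^2/(\log L)^C$ at every friction.

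\section{Conclusion}\label{sec:conclusion}

For targets with bounded Hessian, regime-switching friction can reduce the best constant-friction relaxation time to its square root, up to logarithms, and no further. Our results concern the continuous-time dynamics, and we make no claim about the iteration complexity of discretizations. We do not know whether the exponent $2$ can be reached in fixed dimension, or in dimension polynomial in $L$. In those settings our results place the optimal exponent in $[3/2,2]$ whenever $d\ge2$.

\appendix

\section{Technical Proofs}\label{sec:proofs}

\subsection{Preliminary Lemmas}

Let $\mathcal A:=v\cdot\nabla_x-\nabla f\cdot\nabla_v$ and $\mathcal L_\gamma:=\mathcal A+\gamma(\Delta_v-v\cdot\nabla_v)$. For smooth $f$, the space $C_c^\infty$ is a core for $\mathcal L_\gamma$ in $L^2(\mu)$ \cite[Section~5.2]{HN}. Integration by parts gives
\begin{equation}\label{eq:ibp}
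\langle\mathcal L_\gamma u,u'\rangle+\langle u,\mathcal L_{\gamma'}u'\rangle=-(\gamma+\gamma')\langle\nabla_vu,\nabla_vu'\rangle
\end{equation}
on the core. The case $u=u'$, $\gamma=\gamma'$ shows that the graph norm controls $\|\nabla_vu\|$, so \eqref{eq:ibp} extends to the two domains. The adjoint of $P_t^\gamma$ is its conjugate by the flip $v\mapsto-v$. We write $\|\cdot\|_0$ for the operator norm on functions with mean zero.

The first lemma is a reverse Poincar\'e inequality, proved by the coupling method of \cite{GW}.

\begin{lemma}\label{lem:reverse}
Suppose $\|\nabla^2f\|\le2$, and let $P$ be $P^1_1$ or its adjoint. For $u\in L^2(\mu)$,
\[
\|\nabla Pu\|^2\le C\left(\|u\|^2-\|Pu\|^2\right),
\]
where the gradient is taken in both $v$ and $x$.
\end{lemma}

\begin{proof}
It suffices to treat $P=P_1^1$ and bounded $u$. Let $(V,X)$ start at $z$. Given $z'\in\R^{2d}$, let $\delta$ be the cubic path with $(\delta'(0),\delta(0))=z'$ and $\delta(1)=\delta'(1)=0$. Then $(V+\delta',X+\delta)$ starts at $z+z'$ and agrees with $(V,X)$ at time $1$. It solves \eqref{eq:kld} with $dB_t$ replaced by $dB_t+a_tdt$, where
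\[
\sqrt2\,a=\delta''+\delta'+\nabla f(X+\delta)-\nabla f(X),\qquad |a|\le C|z'|.
\]
By Girsanov's theorem, $Pu(z+z')=\E[u(V(1),X(1))\,Y]$ for a density $Y$ with mean $1$ and variance at most $e^{C|z'|^2}-1$. Hence
\[
|Pu(z+z')-Pu(z)|^2\le\left(e^{C|z'|^2}-1\right)\left(P(u^2)-(Pu)^2\right)(z).
\]
Let $z'\to0$ and integrate over $z$.
\end{proof}

We have $m\le M$. Indeed, $1=\E_\pi[(x_1-\E_\pi x_1)\partial_1f]$, while $\Var_\pi(x_1)\le1/m$ and $\E_\pi(\partial_1f)^2=\E_\pi\partial_1^2f\le M$. When $M=1$, the measure $\mu$ therefore has Poincar\'e constant $m$, and Lemma~\ref{lem:reverse} gives $\|P_1^1\|_0^2\le(1+cm)^{-1}$. Rescaling space and time, we obtain in general
\begin{equation}\label{eq:decay}
\big\|P_t^{\sqrt M}\big\|_0^2\le(1+cm/M)^{-\lfloor t\sqrt M\rfloor}.
\end{equation}

Given the friction path, let $S_t$ be the transition operator of $(V,X)$ over $[0,t]$. It is a product of operators $P_r^{\bar\gamma_i}$.

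\begin{lemma}\label{lem:switch}
Consider two regimes with generator \eqref{eq:Q}. If $\PP(\|S_{4L}\|_0\le1-c)\ge c$ from each initial regime, then $\Tsw\le CL$.
\end{lemma}

\begin{proof}
By the Markov property, $\E\|S_{4kL}\|_0\le(1-c^2)^k$ from each initial regime. Write a function with mean zero as $u_0(i)+u_1(i,z)$, where each $u_1(i,\cdot)$ has $\mu$-mean zero. Then $\|\mathcal P_tu_0\|=e^{-2t/L}\|u_0\|$, and
\[
\|\mathcal P_{4kL}u_1\|\le(1-c^2)^k\max_i\|u_1(i,\cdot)\|\le\sqrt2\,(1-c^2)^k\|u_1\|.
\]
Take $k$ to be a large constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
At $t=\Tsw$, every $u$ satisfies
\begin{equation}\label{eq:test}
\|\mathcal P_tu-u\|^2\ge\tfrac14\Var(u),
\end{equation}
and the same holds for $P_t^\gamma$ at all $t\ge\T(\gamma)$.

Let $g\in C_c^\infty(\R^d)$ be a function of position. Since $\frac d{dt}g(X(t))=V(t)\cdot\nabla g(X(t))$, stationarity gives $\|\mathcal P_tg-g\|\le t\|\nabla g\|$. With \eqref{eq:test}, this proves $\Tsw\ge1/(2\sqrt m)$.

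For $g_t:=P_t^\gamma g$, identity \eqref{eq:ibp} and Gaussian integration by parts give
\[
\frac12\frac d{dt}\|g_t-g\|^2=-\gamma\|\nabla_vg_t\|^2+\langle\nabla_vg_t,\nabla g\rangle\le\frac{\|\nabla g\|^2}{4\gamma}.
\]
Hence $\T(\gamma)\ge\gamma/(2m)$.

Next let $u$ be a smooth function in the domain of $\mathcal L_\gamma$ with $\mathcal Au=0$, and let $u_t:=P_t^\gamma u$. Then
\[
\frac12\frac d{dt}\|u_t-u\|^2=-\gamma\|\nabla_vu_t\|^2+\gamma\langle\nabla_vu_t,\nabla_vu\rangle\le\frac\gamma4\|\nabla_vu\|^2,
\]
so that
\begin{equation}\label{eq:conserved}
\T(\gamma)\ge\frac{\Var(u)}{2\gamma\|\nabla_vu\|^2}.
\end{equation}
The total energy $u=|v|^2/2+f(x)$ is admissible, because $f$ grows at most quadratically and the Poincar\'e inequality gives $\pi$ moments of all orders. It has $\Var(u)\ge d/2$ and $\|\nabla_vu\|^2=d$. Thus $\T(\gamma)\ge1/(4\gamma)$.

The last bound in \eqref{eq:general} follows from \eqref{eq:decay}.
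\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
Let $A:=\sum_i\psi_i(\bar\gamma_i/\gamma+\gamma/\bar\gamma_i)\ge2$. Take $u=u(v,x)$ with mean zero and norm one, equal to a constant plus a $C_c^\infty$ function. Put $u_t:=P_t^\gamma u$ and $\tilde u_{t,i}:=(\mathcal P_tu)(\bar\gamma_i,\cdot)$. The matrix $\mathbf Q$ is dissipative in $L^2(\psi)$, and its range is orthogonal to functions that do not depend on the regime. By \eqref{eq:ibp},
\begin{align*}
\frac12\frac d{dt}\|\mathcal P_tu-u_t\|^2
&\le\sum_i\psi_i\left(-\bar\gamma_i\|\nabla_v\tilde u_{t,i}\|^2+(\bar\gamma_i+\gamma)\langle\nabla_v\tilde u_{t,i},\nabla_vu_t\rangle-\gamma\|\nabla_vu_t\|^2\right)\\
&\le\sum_i\psi_i\frac{(\bar\gamma_i-\gamma)^2}{4\bar\gamma_i}\|\nabla_vu_t\|^2
\le\frac{A\gamma}4\|\nabla_vu_t\|^2.
\end{align*}
Since $\frac d{dt}\|u_t\|^2=-2\gamma\|\nabla_vu_t\|^2$, we get $\|\mathcal P_tu-u_t\|^2\le\frac A4(1-\|u_t\|^2)$.

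Set $t=\Tsw$. If $1-\|u_t\|^2\le1/(4A)$, then both $\|u_t\|\le\frac12+\frac14$ and $\|u_t\|^2\ge\frac78$, which is impossible. By density, $\|P_t^\gamma\|_0^2\le1-1/(4A)$. Iterating $\lceil4A\log4\rceil\le7A$ times proves \eqref{eq:compare}. The minimum of $A$ over $\gamma$ is $2\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}

\begin{proof}
Put $F(y):=\ell\,\Phi_0(y/\sqrt\ell)$. By Muckenhoupt's criterion \cite[Section~4.5]{BGL}, the inverse Poincar\'e constant of the $y$-marginal is at most
\[
4\sup_{r>0}\int_0^re^F\int_r^\infty e^{-F}.
\]
This is at most $Ce^\ell=CL$. Indeed, when $F(r)\le\ell$, Laplace's method bounds the two integrals by $Ce^\ell$ and $C$. When $F(r)>\ell$, they are at most $Ce^{F(r)}$ and $Ce^{-F(r)}$.

By \eqref{eq:decay}, time $L$ at friction $1$ contracts the $y$-component by a factor $1-c$. Time $L$ at friction $1/L$ does the same for the $x$-component, which has $m=M=L^{-2}$. Given the friction path, the two components are independent, so $\|S_{4L}\|_0$ is the larger of their two norms. With probability at least $c$, the interval $[0,4L]$ contains a stay of length $L$ in each regime. Lemma~\ref{lem:switch} gives $\Tsw\le CL$.

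For the lower bound, let $w$ be the velocity of $y$ and $H:=w^2/2+F(y)$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. The function $u:=\operatorname{sign}(y)\chi(H-\ell)$ is smooth, because it vanishes near $y=0$. It satisfies $\mathcal Au=0$ and $\Var(u)\ge1/2$.

On the shell $\{\ell-2\le H\le\ell-1\}$ we have $|y|,|w|\le C\sqrt\ell$, and the equilibrium density is at most $C/L$. For each $y$, the integral of $|w|\,dw$ over the shell is at most $2$. Hence $\|\nabla_vu\|^2\le C\ell/L$. Since $m\le L^{-2}$, the bounds \eqref{eq:general} and \eqref{eq:conserved} give
\[
\T(\gamma)\ge\max\left\{\frac{\gamma L^2}2,\frac{cL}{\gamma\ell}\right\}\ge\frac{cL^{3/2}}{\sqrt\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:f}}\label{app:f}

\begin{proof}
Write $\omega:=W/\varepsilon$, $c_i:=\cos(x/R+\varphi_i)$, $h_i:=h(y_i)$ and $\Sigma:=1+\sum_ih_i$. Then $|\partial_x^k\omega|\le R^{-k}$ for $k=0,1,2$, and
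\begin{gather*}
\partial_i\omega=\frac{h_i'(c_i-\omega)}\Sigma,\qquad
\partial_x\partial_i\omega=\frac{h_i'\,\partial_x(c_i-\omega)}\Sigma,\\
\partial_i\partial_j\omega=\one_{i=j}\frac{h_i''(c_i-\omega)}\Sigma-\frac{h_i'h_j'(c_i+c_j-2\omega)}{\Sigma^2}.
\end{gather*}
Since $h\ge0$ and $h''$ is bounded, $h'^2\le Ch$, and so $\sum_ih_i'^2\le C\Sigma$. It follows that
\begin{equation}\label{eq:W}
|W|\le\varepsilon,\qquad|\partial_xW|\le\varepsilon/R,\qquad|\partial_iW|\le C\varepsilon,\qquad\|\nabla^2W\|\le C\varepsilon.
\end{equation}
For small $\varepsilon$ we get $\|\nabla^2f\|\le2$. Also $\frac12\le d\mu/d\mu_0\le2$, where $\mu_0$ is the product measure obtained by dropping $W$.

We use a Hardy inequality, which follows from integration by parts and Cauchy--Schwarz. If a positive weight $p$ satisfies $\int_r^\infty p\le\kappa p(r)$ for all $r\ge a$, then
\begin{equation}\label{eq:hardy}
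\int_a^\infty(g-g(a))^2p\le4\kappa^2\int_a^\infty g'^2p.
\end{equation}
The function $\Phi$ increases away from $-3b$, and $|\Phi'(y)|\ge\min\{1,|y+3b|\}$. So \eqref{eq:hardy} applies to $e^{-\Phi}$ on both sides of $-3b$ with $\kappa=2$, and each particle has Poincar\'e constant at least $c$ under $\mu_0$. It applies to $e^{-U}$ on both sides of $0$ with $\kappa=L+C$. Tensorization and the bound on $d\mu/d\mu_0$ give $m\ge cL^{-2}$. The test function $x$ gives $m\le CL^{-2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

By \eqref{eq:general} and Lemma~\ref{lem:f}, the claim holds for all phases when $\gamma<L^{-2}$ or $\gamma>\ell^{-20}$. Throughout this subsection we therefore assume
\[
L^{-2}\le\gamma\le\ell^{-20},\qquad\text{and we set}\qquad s:=\ell^2,\quad K:=L^6.
\]
We write $A\lesssim B$ for $A\le C\ell^CB$. A quantity is \emph{negligible}, written $\negl$, if it is $\mathcal O(L^{-k})$ for every $k$, uniformly in the other parameters.

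From now on $v$ is the tracer velocity and $w$ is a particle velocity. A particle has energy $H:=w^2/2+\Phi(y)$ and equilibrium law $\nu:=e^{-H}dw\,dy/(\sqrt{2\pi}\,\Xi)$. Note that $H<0$ implies $y<0$.

\begin{lemma}[Cooling]\label{lem:cool}
Let $dy=w\,dt$ and $dw=(F(t)-\Phi'(y)-\gamma w)dt+\sqrt{2\gamma}\,dB_t$, where $F$ is adapted and $|F|\le1/10$. The following hold outside an event whose probability is negligible, uniformly in $F$ and the starting point.
\begin{enumerate}
\item[(a)] If $H(0)\le-3K$, then $y<0$ on $[0,L^3]$.
\item[(b)] If $H(0)\le K$ and $y(0)\ge-2$, then $H\le-3K$ on $[s,L^3]$.
\item[(c)] If $H(0)\le K$, $-2\le y(0)<0$ and $w(0)\le-1$, then $y<0$ on $[0,L^3]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta(t):=\sqrt{2\gamma}B_t$. It\^o's formula gives $dH=(Fw-\gamma w^2+\gamma)dt+w\,d\beta$. By the exponential martingale inequality, with probability at least $1-e^{-K/4}$,
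\[
\int_0^tw\,d\beta\le K+\frac\gamma4\int_0^tw^2\qquad\text{for all }t.
\]
Since $Fw\le\gamma w^2/4+F^2/\gamma$ and $L^3(\gamma+1/\gamma)\le K$, on this event
\begin{equation}\label{eq:energy}
H(t)\le H(0)+2K-\frac\gamma2\int_0^tw^2,\qquad 0\le t\le L^3.
\end{equation}
We may also assume $|\beta|\le1/10$ on $[0,s]$, since $\gamma s\le\ell^{-18}$. Part (a) follows from \eqref{eq:energy}.

In (b) and (c), inequality \eqref{eq:energy} gives $H\le3K$, hence $|y|+|w|\le Cb$. We claim that $y$ reaches $-b$ at some first time $\sigma\le s$. Suppose not. Then $\Phi'(y)=\sqrt{1+y^2}$ on $[0,s]$. Let $\zeta(t):=1/\cosh((t-s/2)/2)$, so that $|\zeta'|\le\zeta/2$ and $|\zeta''|\le\zeta/4$. Multiply the identity
\[
\Phi'(y)dt=F\,dt-\gamma\,dy-dw+d\beta
\]
by $\zeta$ and integrate by parts. The boundary terms are at most $Cbe^{-s/4}$, so
\begin{align*}
\int_0^s\zeta\sqrt{1+y^2}
&\le Cbe^{-s/4}+\int_0^s\left((\gamma\zeta'-\zeta'')y+\zeta F-\zeta'\beta\right)\\
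&\le Cbe^{-s/4}+\int_0^s\zeta\left(\frac{|y|}2+\frac15\right).
\end{align*}
This is impossible, because $\sqrt{1+y^2}-|y|/2\ge\sqrt3/2$, $\int_0^s\zeta\ge1$, and $be^{-s/4}\to0$.

By Cauchy--Schwarz, $\frac\gamma2\int_0^\sigma w^2\ge\gamma(b-2)^2/(2s)\ge6K$. Thus \eqref{eq:energy} gives $H\le-3K$ on $[\sigma,L^3]$, which proves (b).

For (c), note that before time $\sigma$ the drift of $w$ is negative whenever $w\in[-1,0]$, and increments of $\beta$ are at most $1/5$. So $w$ cannot climb from $-1$ to $0$. Hence $y$ decreases on $[0,\sigma]$, and $H<0$ afterwards.
\end{proof}

Call a particle \emph{free} if $F=0$. Consider a free particle $z=(w,y)$ started from $\nu$, and let $\tau:=\inf\{t\ge0:y(t)\ge0\}$. By Rice's bound \cite{AW}, the expected number of zeros of $y$ in $[0,t]$ with velocity in an open set $O$ is at most $t\,\Xi^{-1}\int_O|w|\,\mathcal N(dw)$. Adding the contribution of $y(0)\ge0$, we get
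\begin{equation}\label{eq:rice}
\PP(\tau\le t)\le\frac{1+t}\Xi,\qquad\PP\left(\tau\le L^3,\ H(\tau)>K\right)\le\frac{\negl}\Xi.
\end{equation}
The factors $1/\Xi$ are essential, since we will sum over $n\le\Xi$ particles. The next lemma says that an arrival cannot be predicted from the state of the particle $s$ time units earlier.

\begin{lemma}[Unpredictable Arrivals]\label{lem:predict}
Let $\chi:=e^{-(\tau-s)/L^2}\one_{\tau>s}$ and $r(z):=\E_z[\chi\mid\tau>s]$. Then
\[
\E\left[r(z(0))^2;\ \tau>s\right]\le\negl/\Xi.
\]
\end{lemma}

\begin{proof}
The left side equals $\E[r(z(0))\chi]$. Summing the first bound of \eqref{eq:rice} over windows of length $L^2$ gives
\[
\E\chi\le CL^2/\Xi,\qquad \E[\chi;\ \tau>L^3]\le\negl/\Xi.
\]
When $H(0)\le-3K$, Lemma~\ref{lem:cool}(a) shows that $r(z(0))$ is negligible. Since $r,\chi\le1$, it remains to prove
\[
\PP\left(H(0)>-3K,\ s<\tau\le L^3\right)\le\negl/\Xi.
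\]
The reversed path $(-w(L^3-t),y(L^3-t))$ is again a stationary free particle. On the event above, it reaches $\{y\ge0\}$ before time $L^3-s$ and has energy above $-3K$ at time $L^3$. Apply \eqref{eq:rice} to the reversed path, and then Lemma~\ref{lem:cool}(b) at its first hitting time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
We first show that the tracer is diffusive in a periodic system with random phases. This system resembles mechanical models of Brownian motion \cite{DGL}, and we use the resolvent and martingale method of \cite{KV}.

\medskip\noindent\textbf{Step 1: The periodic system.}
Drop $U$ and let $x$ range over $\R/2\pi R\mathbb Z$. Draw the phases, positions and velocities jointly from the density proportional to $\exp(-v^2/2-\sum_iH(w_i,y_i)-W)$. Then run \eqref{eq:kld} with the phases frozen. Given the phases, this is a stationary kinetic Langevin diffusion.

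Put $\theta_i:=x/R+\varphi_i\bmod2\pi$. The process $Z:=(v,(w_i,y_i,\theta_i)_{i\le n})$ is Markov and stationary. Call its law $\PP$. Let $\PP_0$ be the law of the same dynamics started with independent coordinates: $v\sim\mathcal N$, $(w_i,y_i)\sim\nu$, and $\theta_i$ uniform. The density $d\PP/d\PP_0$ lies in $[\frac12,2]$, and it is constant on the event that all $y_i(0)<0$.

Let $\tau_i$ be the first time that $y_i\ge0$. Particle $i$ is free until $\tau_i$. Thus $\tau_i$ depends only on $(w_i(0),y_i(0))$ and the $i$-th Brownian motion, and under $\PP_0$ the $\tau_i$ are independent copies of $\tau$. By \eqref{eq:W}, Lemma~\ref{lem:cool} applies to every particle when $\varepsilon$ is small.

Fix $\lambda\in[L^{-2},1]$ and define
\[
u(z):=\E_z\int_0^\infty e^{-\lambda t}v(t)\,dt,\qquad D:=\langle u,v\rangle .
\]
Our aim is to show that $D\lesssim1$. The force on the tracer is at most $1/2$, so $|u|\le L^4(1+|v|)$. Also $\lambda\|u\|\le1$. The generator maps $u$ to $\lambda u-v$, so
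\begin{equation}\label{eq:mart}
\mathcal M(t):=u(Z(t))-u(Z(0))+\int_0^t(v-\lambda u)(Z(t'))\,dt'
\end{equation}
is a martingale with $\E\mathcal M(t)^2=2t(D-\lambda\|u\|^2)$. Consequently,
\begin{equation}\label{eq:dirichlet}
\lambda\|u\|^2\le D,\qquad\|u(Z(t))-u(Z(0))\|\le\sqrt{2tD}+2t.
\end{equation}

\medskip\noindent\textbf{Step 2: After a quiet period, only the tracer velocity matters.}
Let $E_j$ be the event that all $y_i$ stay negative on $[(j-1)s,js]$, and let $J:=\lceil\ell^2\rceil$. We construct a function $g$ with $|g(v)|\le L^4(1+|v|)$ and
\begin{equation}\label{eq:quiet}
\left\|\one_{E_j}\big(u(Z(0))-g(v(js))\big)\right\|\lesssim1+\sqrt D,\qquad1\le j\le J.
\end{equation}

The laws $\PP$ and $\PP_0$ agree after conditioning on $E_1$. Under this conditional law, the following are independent: the tracer path $v|_{[0,s]}$, the $n$ particle paths on $[0,s]$, and the uniform angles $\theta_i(0)$. The angles $\theta_i(s)$ differ from $\theta_i(0)$ by a shift determined by the tracer path, so they are still independent and uniform given that path. Therefore
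\[
\E\left[u(Z(s))\mid E_1,\ v|_{[0,s]}\right]=g(v(s))
\]
for a function $g$ with the stated growth.

Let $G:=\E[u(Z(s))\mid E_1,\ v|_{[0,s]},\ Z(0)]$. Given $E_1$ and the tracer path, $G$ is a function of the independent variables $\xi_i:=(w_i,y_i,\theta_i)(0)$, and its mean is $g(v(s))$. Define $G_i$ in the same way, but with particle $i$ removed from the system at time $s$. Then $G_i$ does not depend on $\xi_i$.

Drive the systems with and without particle $i$ by the same Brownian motions. Their tracer velocities agree until $\tau_i$, and differ by at most $t-\tau_i$ at later times $t$. Since
\[
\int_{\tau_i}^\infty e^{-\lambda(t-s)}(t-\tau_i)\,dt\le L^4e^{-(\tau_i-s)/L^2},
\]
we get $|G-G_i|\le L^4r(w_i(0),y_i(0))$. The Efron--Stein inequality and Lemma~\ref{lem:predict} now give
\[
\E\left[(G-g(v(s)))^2\mid E_1\right]\le\sum_i\E\left[(G-G_i)^2\mid E_1\right]\le nL^8\,\E\left[r(z(0))^2\mid\tau>s\right]=\negl.
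\]

For general $j$, condition on $E_j$, on the history of $Z$ up to $(j-1)s$, and on the tracer path up to $js$. By stationarity and the Markov property, the conditional mean of $u(Z(js))$ is $g(v(js))$, up to an error whose $L^2$ norm on $E_j$ is negligible. The variable $u(Z(0))$ is fixed by this conditioning. Jensen's inequality and \eqref{eq:dirichlet} prove \eqref{eq:quiet}.

\medskip\noindent\textbf{Step 3: One collision.}
We show that, for some $\delta$ of order $1/R$,
\begin{equation}\label{eq:minor}
\PP\left(E_1\cap E_3,\ v(s)\in dv,\ v(3s)\in dv'\right)\ge cq\,\one_{\{|v|\le\ell,\ |v'-v|\le\delta\}}\,\mathcal N(dv)\,dv'.
\end{equation}
It suffices to prove this under $\PP_0$.

The orbit of $y''=-\sqrt{1+y^2}$ from $(w,y)=(4,-1)$ passes beyond $y=2$, and reaches $(-4,-1)$ at a universal time $t_*$. By Gronwall's inequality, there is a universal $c_0\in(0,1/10]$ with the following property. Suppose a particle starts within $c_0$ of $(4,-1)$, and that $\gamma$, $|F|$ and $\sup_{t\le t_*}\sqrt{2\gamma}|B_t|$ are all at most $c_0$. Then it spends time at least $c_0$ in $\{y\ge1\}$ before $t_*$, and at time $t_*$ it is within $1/2$ of $(-4,-1)$. We take $\varepsilon$ so small that $|\partial_iW|\le c_0$.

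Let $A_i$ be the event that $\tau_k>3s$ for all $k\ne i$, that $\tau_i>s$, and that $(w_i,y_i)(s)$ is within $c_0$ of $(4,-1)$. The first requirement has probability at least $1-q(1+3s)\ge1/2$. By time reversal and Lemma~\ref{lem:cool}(c), the other two hold together with probability at least $c/\Xi$. Hence $\PP_0(A_i)\ge c/\Xi$.

Given $A_i$, the variable $v(s)$ has law $\mathcal N$ and $\theta_i(s)$ is uniform. They are independent of each other, of $(w_i,y_i)(s)$, and of the later Brownian increments of the tracer and of particle $i$. On $[s,3s]$, these two form a closed system with coupling $\varepsilon\tilde h(y_i)\cos\theta_i$, where $\tilde h:=h/(1+h)$.

Condition further on $v(s)=v\in[-\ell,\ell]$, on $(w_i,y_i)(s)$, on the tracer noise in $[s,3s]$, and on the noise of particle $i$ in $[s,s+t_*]$. With probability $1-o(1)$, both noises satisfy $\sqrt{2\gamma}\,|B_t-B_s|\le\ell^{-3}$ on their intervals. Assume that they do.

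Let $\Psi(\theta)$ be the value of $v(3s)$ obtained when $\theta_i(s)=\theta$ and the coupling is dropped after time $s+t_*$. By Gronwall's inequality on $[s,s+t_*]$, the map $\Psi$ is $C$-Lipschitz. The tracer speed stays below $\ell+1$, so $\theta_i$ moves by $\mathcal O(1/\ell)$ on that interval, and
\[
\Psi(\theta)-v=\frac\varepsilon R\int_s^{s+t_*}\tilde h(y_i(t))\sin\theta_i(t)\,dt+\mathcal O\left(\gamma s\ell+\ell^{-3}\right).
\]
The error is $o(1/R)$. Also $\tilde h\ge0$, and $\tilde h=1/2$ on $[1,\infty)$. With $\delta:=\varepsilon c_0/(8R)$, we obtain $\Psi(\pi/2)\ge v+\delta$ and $\Psi(-\pi/2)\le v-\delta$.

Thus the range of $\Psi$ contains $[v-\delta,v+\delta]$. A $C$-Lipschitz map multiplies Lebesgue measure by at most $C$. Hence the image of the uniform law under $\Psi$ dominates $c\,dv'$ on this interval.

Finally, for every $\theta$, Lemma~\ref{lem:cool}(c) shows that $y_i$ stays negative on $[s+t_*,3s]$ with conditional probability at least $1/2$. In that case $E_1\cap E_3$ occurs and $v(3s)=\Psi(\theta)$. The events so constructed are disjoint for different $i$, because $i$ is the only index with $\tau_i\le3s$. Summing over $i$ proves \eqref{eq:minor}.

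\medskip\noindent\textbf{Step 4: The diffusive bound.}
Apply \eqref{eq:quiet} with $j=1$ and $j=3$, and then \eqref{eq:minor}. This gives
\begin{equation}\label{eq:local}
\iint_{|v|\le\ell,\ |v'-v|\le\delta}(g(v')-g(v))^2\,dv'\,\mathcal N(dv)\lesssim1+D.
\end{equation}
Partition $[-\ell,\ell]$ into consecutive intervals $I_k$ of a common length in $[\delta/4,\delta/2]$, with $I_0$ centered at $0$. Let $g_k$ be the Lebesgue average of $g$ on $I_k$. The Gaussian density varies by a bounded factor on any two adjacent intervals. So \eqref{eq:local} implies
\[
\sum_k\int_{I_k}(g-g_k)^2d\mathcal N+\sum_k\mathcal N(I_k)(g_{k+1}-g_k)^2\lesssim1+D.
\]
There are $\mathcal O(\ell^3)$ intervals, and $\mathcal N(I_k)$ decreases in $|k|$. Telescoping from $I_0$ and using Cauchy--Schwarz, we get $\int_{-\ell}^\ell(g-g_0)^2d\mathcal N\lesssim1+D$. The growth bound on $g$ makes the contribution of $|v|>\ell$ negligible. Since $v(js)\sim\mathcal N$, it follows from \eqref{eq:quiet} that
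\begin{equation}\label{eq:onEj}
\left\|\one_{E_j}\big(u(Z(0))-g_0\big)\right\|\lesssim1+\sqrt D,\qquad1\le j\le J.
\end{equation}

We next show that some $E_j$ with $j\le J$ occurs, except with negligible probability. Apply \eqref{eq:rice} and Lemma~\ref{lem:cool}(b) at each $\tau_i$, and sum over $i$. Outside a negligible event, all visits of particle $i$ to $\{y\ge0\}$ before time $L^3$ lie in $[\tau_i,\tau_i+s]$, for every $i$. Each particle then spoils at most three of the $E_j$. If all of them fail, at least $J/3$ particles have $\tau_i\le Js$. This has probability at most
\[
2\big(q(1+Js)\big)^{J/3}\le2(2/\ell)^{J/3}=\negl.
\]

Summing \eqref{eq:onEj} over $j$, and using $|u|\le L^4(1+|v|)$ on the exceptional event, we obtain
\[
D=\langle u-g_0,v\rangle\le\|u-g_0\|\lesssim1+\sqrt D.
\]
Therefore $D\lesssim1$, uniformly in $\lambda\in[L^{-2},1]$.

Let $\Delta(t):=\int_0^tv$ be the displacement of the tracer. For $1\le t\le L^2$, take $\lambda=1/t$ in \eqref{eq:mart} and \eqref{eq:dirichlet}. This gives $\E\Delta(t)^2\le CtD\lesssim t$.

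The Rademacher--Menshov inequality \cite{Serfling} states that if $\E(\Delta(j)-\Delta(i))^2\le A(j-i)$ for all integers $0\le i<j\le k$, then $\E\max_{j\le k}\Delta(j)^2\le Ak\log_2^2(2k)$. It applies here because the increments are stationary. The variables $\int_j^{j+1}|v|$ are uniformly sub-Gaussian, which controls non-integer times. Hence $\E\sup_{t'\le t}\Delta(t')^2\lesssim t$. For a large universal constant $C_1$ and $t_L:=L^2/\ell^{C_1}$, we conclude that
\begin{equation}\label{eq:stay}
\PP\left(\sup_{t\le t_L}|\Delta(t)|\ge L/100\right)\le\ell^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 5: One choice of phases for all frictions.}
Let $\Gamma$ be the set of numbers $2^kL^{-2}$ in $[L^{-2},\ell^{-20}]$. It has at most $3\ell$ elements. The law of the phases does not depend on $\gamma$. Summing \eqref{eq:stay} over $\Gamma$, we find phases for which the conditional probability of that event is at most $3/\ell$ for every $\gamma\in\Gamma$. Fix these phases, and return to the potential \eqref{eq:f} on $\R^d$.

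Restrict $\mu$ to $\{|x|\le0.99L\}$ and reduce $x$ modulo $2\pi R$. Since $R\le L$ and $|W|\le\varepsilon$, the resulting measure is at most $C$ times the periodic equilibrium measure. The two dynamics coincide until $|x|$ reaches $L$. So for $\gamma\in\Gamma$, under the stationary dynamics on $\R^d$, the probability that $|x(0)|\le0.99L$ and $x$ moves by $L/100$ before time $t_L$ is at most $C/\ell$.

Let $\phi:=\one_{\{x>0\}}$. From $\frac12\le d\mu/d\mu_0\le2$ we get $\Var(\phi)\ge3/16$, and
\[
\|P_{t_L}^\gamma\phi-\phi\|^2\le\mu\big(|x|\notin[0.01L,0.99L]\big)+\frac C\ell\le0.04+o(1)<\frac14\Var(\phi).
\]
By \eqref{eq:test}, $\T(\gamma)\ge t_L$ for all $\gamma\in\Gamma$. Every $\gamma'\in[L^{-2},\ell^{-20}]$ is within a factor $2$ of some $\gamma\in\Gamma$. Proposition~\ref{prop:compare} with the single regime $\gamma'$ gives $\T(\gamma')\ge\T(\gamma)/18\ge t_L/18$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flight}}

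\begin{proof}
We keep the notation $H,\nu,\tau$ of Appendix~\ref{app:slow}, now at friction $\gamma_0$.

\medskip\noindent\textbf{Step 1: The particles stay away.}
If $\Phi(y)<0$, the Gaussian tail bound gives
\[
e^{-\Phi(y)}\mathcal N\left(w^2\ge2|\Phi(y)|\right)\le\min\{1,|\Phi(y)|^{-1/2}\}.
\]
On $[-b,0]$ we have $|\Phi|\ge y^2/2$, so the right side integrates to at most $C\log b$. On $[-3b,-b]$ we have $|\Phi|\ge b^2/2$, and it integrates to at most $C$. To the left of $-3b$ the potential is a parabola, and the integral of $|\Phi|^{-1/2}$ over the part where $\Phi<0$ is $\pi/\sqrt2$. Finally, $\int_{\{\Phi\ge0\}}e^{-\Phi}\le C$. Altogether,
\[
n\,\nu(H\ge0)\le Cq\ell=o(1).
\]

Without friction, a free particle with $H<0$ stays at a positive distance from $\{y\ge0\}$. As $\gamma_0\to0$ with $L$ fixed, free paths converge to frictionless ones uniformly on $[0,2L]$. We may therefore choose $\gamma_*$ so that $n\,\PP(\tau\le2L)\le1/2$ for all $\gamma_0\le\gamma_*$.

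Start the system from $\mu_0$. With probability at least $1/2$, no particle reaches $\{y\ge0\}$ by time $2L$. This event is independent of the initial state and Brownian motion of the tracer.

\medskip\noindent\textbf{Step 2: The tracer crosses the box.}
On that event, as long as the tracer stays in $[-L,L]$,
\[
x(t')=x(0)+a(t')v(0)+\xi(t'),\qquad a(t'):=\int_0^{t'}e^{-\gamma_0r}dr,
\]
where $\xi$ depends only on the tracer noise. Decrease $\gamma_*$ so that $a(t)\in[L/2,2L]$ for $t\in[L,2L]$, and so that $\sup_{[0,2L]}|\xi|\le1/2$ with probability at least $1/2$.

Let $I:=[-L+1,L-1]$. Given such a $\xi$ and any $x(0)\in I$, each endpoint $x(t)\in I$ is reached with some $|v(0)|\le4$. The corresponding path stays in $[-L,L]$, because $a$ is increasing. Since $\mu\ge\mu_0/2$, the stationary law of $(x(0),x(t))$ dominates $c$ times the uniform law on $I\times I$.

\medskip\noindent\textbf{Step 3: The variance bound.}
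Let $\alpha$ be the sum in parentheses in \eqref{eq:flight}. Let $g_k(x)$ be the $\mu_0$-average of $F_k$ over all variables except $x$. By Appendix~\ref{app:f} and tensorization, those variables have a joint Poincar\'e constant at least $c$. Hence
\[
\|F_k-g_k\|^2+\|g_k'\|^2\le C\|\nabla F_k\|^2\le C\alpha,\qquad k=1,2.
\]
It follows that $\E[(g_1(x(t))-g_2(x(0)))^2]\le C\alpha$. By Step 2, $L^{-1}\int_I(g_1-\bar g)^2\le C\alpha$, where $\bar g$ is the average of $g_1$ on $I$.

To handle the right tail, multiply $g_1-\bar g$ by a cutoff that rises linearly from $0$ to $1$ on $[L-2,L-1]$. Apply \eqref{eq:hardy} on $[L-2,\infty)$ with $\kappa=C$:
\[
\int_{L-1}^\infty(g_1-\bar g)^2e^{-U}\le C\int_I(g_1-\bar g)^2+C\int_\R g_1'^2e^{-U}\le CL\alpha.
\]
The left tail is the same. Thus $\Var_\mu(g_1)\le C\alpha$, and so $\Var_\mu(F_1)\le C\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exponent}}

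\begin{proof}
In view of Lemma~\ref{lem:f} and Propositions~\ref{prop:general} and \ref{prop:slow}, only $\Tsw\le CL$ remains to be shown. Let $P:=P_1^1$ and $t\in[L,2L]$. We claim that
\begin{equation}\label{eq:PQP}
\|P\,P_t^{\gamma_0}P\|_0\le1-c.
\end{equation}
Take $u$ with mean zero and norm one, and put
\[
u_1:=Pu,\qquad u_2:=P_t^{\gamma_0}u_1,\qquad\alpha:=1-\|Pu_2\|^2.
\]
Each of the three operators removes at most $\alpha$ from the squared norm. Lemma~\ref{lem:reverse} gives $\|\nabla u_1\|^2\le C\alpha$.

Let $S:=P^*P$, so that $0\preceq S\preceq I$. By spectral calculus, and by Lemma~\ref{lem:reverse} applied to $P^*$,
\[
\|u_2-Su_2\|^2\le\langle u_2,(I-S)u_2\rangle\le\alpha,\qquad
\|\nabla Su_2\|^2\le C\langle u_2,S(I-S)u_2\rangle\le C\alpha.
\]
For the stationary process with friction $\gamma_0$,
\[
\E\left[(u_1(Z(t))-u_2(Z(0)))^2\right]=\|u_1\|^2-\|u_2\|^2\le\alpha.
\]
Proposition~\ref{prop:flight} with $F_1=u_1$ and $F_2=Su_2$ now gives $1-\alpha\le\|u_1\|^2\le C\alpha$. This proves \eqref{eq:PQP}.

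From either initial regime, with probability at least $c$, the friction path on $[0,4L]$ contains a stay at $\gamma_0$ of length in $[L,2L]$ that is preceded and followed by a unit of time at friction $1$. Then $S_{4L}$ contains the factor in \eqref{eq:PQP}, and its other factors are contractions. Lemma~\ref{lem:switch} completes the proof of the theorem.

In the corollary, the case $p=2$ is Proposition~\ref{prop:general}. For $p<2$, let $L\to\infty$ in the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rhmc}}

\begin{proof}
The Hamiltonian flow acts on $L^2(\mu)$ by the unitary group $e^{t\mathcal A}$. For $g\in L^2(\pi)$, let $\sigma_g$ be its spectral measure, so that $\langle g,e^{t\mathcal A}g\rangle=\int\cos(t\omega)\,\sigma_g(d\omega)$. The operator $\mathcal K$ is self-adjoint by velocity reversal, and $\langle g,\mathcal Kg\rangle=\int(1+L^2\omega^2)^{-1}\sigma_g(d\omega)\ge0$. It therefore suffices to show $\Var_\pi(g)\le C\alpha$, where
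\[
\alpha:=\langle g,(I-\mathcal K)g\rangle=\int\frac{L^2\omega^2}{1+L^2\omega^2}\,\sigma_g(d\omega).
\]
Comparing integrands gives
\begin{equation}\label{eq:spec}
\|e^{L\mathcal A}g-g\|^2\le5\alpha,\qquad\int\frac{\omega^2}{1+\omega^2}\,\sigma_g(d\omega)\le\alpha.
\end{equation}

Let $\mathcal L_o:=\Delta-\nabla f\cdot\nabla$. It is essentially self-adjoint on $C_c^\infty(\R^d)$ \cite{BGL}, so by density we may assume $g=\phi-\mathcal L_o\phi$ with $\phi\in C_c^\infty$. We use the standard hypocoercivity test function $\zeta:=\mathcal A\phi$; see, for example, \cite{CLW,FLL}. It has norm $\|\nabla\phi\|$, and the velocity average of $\mathcal A\zeta$ is $\mathcal L_o\phi$. By Bochner's identity and $\nabla^2f\succeq-2I_d$,
\[
\|\mathcal A\zeta\|^2=\|\mathcal L_o\phi\|^2+2\sum_{i,j}\|\partial_i\partial_j\phi\|^2\le3\|\mathcal L_o\phi\|^2+4\|\nabla\phi\|^2.
\]
Put $a:=\|\mathcal L_o\phi\|^2+\|\nabla\phi\|^2=\|g-\phi\|^2+\|\nabla\phi\|^2$. Cauchy--Schwarz in the spectral representation and \eqref{eq:spec} give
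\[
a=-\langle g,\mathcal A\zeta\rangle\le\sqrt\alpha\left(\|\zeta\|^2+\|\mathcal A\zeta\|^2\right)^{1/2}\le\sqrt{5\alpha a}.
\]
Hence $a\le5\alpha$, and then $\|e^{L\mathcal A}\phi-\phi\|^2\le C\alpha$ by \eqref{eq:spec}. Proposition~\ref{prop:flight} with $\gamma_0=0$, $t=L$ and $F_1=F_2=\phi$ gives $\Var_\pi(\phi)\le C\alpha$. Since $\|g-\phi\|^2\le5\alpha$, we conclude that $\Var_\pi(g)\le C\alpha$.
\end{proof}

\end{document}
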